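# Boycott-Proof Exam Curves: A Classification of Continuous, Anonymous Rules with Negative Spillovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A professor commits to a continuous, nondecreasing policy $f$: if the raw class average is $\bar x$, the average grade will be $f(\bar x)$. A *curve* divides these points among $n\ge2$ students continuously, anonymously, and so that a classmate's higher score never raises one's own grade. The curve is *boycott-proof* if the effort game has a pure strong Nash equilibrium (without side payments) for every class with quasi-linear utilities and convex effort costs. We find all boycott-proof curves. One exists if and only if $f$ is concave or is the maximum of two affine functions, and it is then unique. In the first case it is the serial rule of Moulin and Shenker, and in the second it is a grade floor. Both have strong equilibria for all continuous, convex, monotone preferences. Neither the policy nor the curve is assumed to be differentiable. In particular, the only boycott-proof curve that lifts a low average to a target, and leaves a high average alone, raises the lowest grades to a common level. No such curve can clip the average at both an interior minimum and a higher interior maximum. We solve the floor explicitly for Cobb–Douglas students.

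> "People of the same trade seldom meet together, even for merriment and diversion, but the conversation ends in a conspiracy against the public, or in some contrivance to raise prices."
> — Adam Smith

## 1. A Coalitional Model of the Curved Course.

There are $n\ge2$ students. Student $i$ chooses an effort $x_i\in[0,1]$, which is also his raw score. Garivaltis (2021) finds the pure Nash equilibria of the game with grades and utilities
$$G_i(x)=x_i+\max(m-\bar x,0),\qquad U_i=G_i^{\alpha_i}(1-x_i)^{1-\alpha_i},\tag{1}$$
where $m\in(0,1)$ is a target average and $\alpha_i\in(0,1)$ is ability. He observes that, while this curve is in force, the students could lower their scores together at no cost in grades. We ask whether some other way of delivering the same average removes the temptation, and we ask this for every continuous, nondecreasing rule for setting the average.

**Definition 1 (Policies and Curves).** A *policy* is a continuous, nondecreasing function $f:[0,1]\to\mathbb R$. Put $F(X):=nf(X/n)$. A *curve* for $f$ is a continuous map $G:[0,1]^n\to\mathbb R^n$ with three properties.

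- *Balance:* $\sum_iG_i(x)=F(\sum_ix_i)$.
- *Anonymity:* permuting the scores permutes the grades.
- *Negative spillovers:* $G_i$ is nonincreasing in $x_j$ for $j\ne i$.

Thus (1) is a curve for $f(t)=\max(m,t)$. Under any curve, a class in which everyone scores $t$ receives the grade $f(t)$. Two further consequences will be used often:

**(P1)** A student with the highest score receives at least $f(x_i)$, and one with the lowest score receives at most $f(x_i)$.

**(P2)** When one student raises his score, his grade rises by at least as much as the total $F$ does.

A utility $U_i(g,t)$ over grades $g\in\mathbb R$ and efforts $t\in[0,1]$ is *admissible* if it is continuous, quasi-concave, strictly increasing in $g$, and nonincreasing in $t$. It is *standard* if $U_i=g-c_i(t)$, where $c_i$ is smooth with $c_i'>0$ and $c_i''>0$.

**Definition 2 (Boycott-Proofness).** A profile is a *strong equilibrium* (Aumann, 1959) if no nonempty set of students can change their efforts so that each of them strictly gains. A curve is *boycott-proof* if a strong equilibrium exists for every class with standard utilities.

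Since a blocking deviation is defined by strict inequalities, existence of a strong equilibrium is preserved under uniform limits of payoffs. The existence results below therefore also cover the utilities in (1). These are limits of the admissible utilities $g^{\alpha}(1+\varepsilon-t)^{1-\alpha}$, extended by $U=g$ for $g<0$.

**Example 1 (Equal Free Points Invite a Boycott).** Take (1) with $n=2$, $m=0.7$ and $\alpha_1=\alpha_2=0.75$. Garivaltis finds two pure equilibria, with common utilities of about $0.570$ and $0.633$. If both students stay home, each gets $0.7^{0.75}\approx0.765$. Hence there is no strong equilibrium.

A curve is a rule for sharing the output of the technology $F$, so the closest earlier work is on cooperative production and cost sharing. Under decreasing returns, Moulin and Shenker (1992) show that the serial rule has an equilibrium that resists coalitions. They characterize it, among smooth, anonymous, monotone rules, by *uniqueness* of Nash equilibrium; Leroux (2008) studies that property for two agents. For increasing returns, Moulin (1996) compares particular rules. De Frutos (1998) proves an impossibility theorem for smooth, strictly monotone rules and studies the decreasing serial rule on restricted preferences.

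Those papers fix the direction of returns in advance, and smoothness excludes kinked policies such as $\max(m,t)$. Here the technology may have any shape, and we ask only for the *existence* of a strong equilibrium. In exchange we assume negative spillovers. Work on the design of grades (Dubey and Geanakoplos, 2010; Goel, 2022) concerns individual incentives, while Ishiguro (2004) studies collusion under relative evaluation with side contracts.

We begin with two curves. For concave $f$, let $F'$ denote the right derivative. The *serial curve* is
$$G_i(x)=f(0)+\int_0^{x_i}F'\Big(t+\sum_{j\ne i}\min(x_j,t)\Big)\,dt.\tag{2}$$
Equivalently, if $x_1\le\dots\le x_n$, then for every $i$,
$$G_1+\dots+G_{i-1}+(n-i+1)G_i=F\big(x_1+\dots+x_{i-1}+(n-i+1)x_i\big).$$
The second form gives continuity and balance. The first gives anonymity and negative spillovers. The next result is essentially due to Moulin and Shenker; we include a proof because our technologies may have kinks and flat pieces.

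**Theorem 1 (Stability of the Serial Curve).** *If $f$ is concave, the serial curve has a strong equilibrium for every admissible class.*

*Proof.* By (2), $G_i$ is concave in $x_i$. Each payoff is therefore continuous and quasi-concave in own effort, so a Nash equilibrium $x$ exists (Debreu, 1952). Suppose a coalition strictly gains by moving the profile to $z$. Choose a member $i$ who minimizes $s:=\min(x_i,z_i)$. Then $\min(x_j,t)=\min(z_j,t)$ for all $j$ and all $t\le s$. Hence $G_i(\cdot,x_{-i})$ and $G_i(\cdot,z_{-i})$ agree on $[0,s]$.

If $z_i=s$, then $i$ could have gained alone, a contradiction. So $x_i=s<z_i$. The two concave functions have the same right derivative $q\le\infty$ at $s$, whence $G_i(z)\le G_i(x)+q(z_i-s)$. Choose $g<G_i(z)$ such that $i$ still strictly prefers $(g,z_i)$ to $(G_i(x),s)$. Every bundle on the segment between these two is at least as good as the latter. The segment has slope less than $q$, so just to the right of $s$ it lies strictly below $G_i(\cdot,x_{-i})$. Again $i$ could have gained alone. ∎

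Call $f$ a *hinge* if $f(t)=\max(w(t),\,e+\sigma t)$, where $\sigma\ge0$, $w$ is affine with slope greater than $\sigma$, and the two lines cross in $(0,1)$. Put $r(t):=w(t)-\sigma t$. The *floor curve* is
$$\boxed{G_i(x)=\sigma x_i+\max\big(r(x_i),\lambda(x)\big),\qquad \lambda(x):=\min_{S\ne\emptyset}\frac{ne-\sum_{j\notin S}r(x_j)}{|S|},}\tag{3}$$
where $S$ ranges over sets of students. The function $\lambda$ is continuous, symmetric and nonincreasing. Also,
$$\sum_j\max(r(x_j),\lambda(x))=\max_S\Big(|S|\lambda(x)+\sum_{j\notin S}r(x_j)\Big)=\max\Big(ne,\sum_jr(x_j)\Big),\tag{4}$$
where now $S=\emptyset$ is allowed. So (3) is a curve for $f$. For $f(t)=\max(m,t)$ it reads $G_i=\max(x_i,\lambda(x))$: the lowest grades are raised to a common level until the average reaches $m$.

This is de Frutos's decreasing serial formula applied to a hinge. The next proof adapts the largest-coalition construction for cross-monotonic cost sharing (Moulin, 1999).

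**Theorem 2 (Stability of the Floor Curve).** *If $f$ is a hinge, the floor curve has a strong equilibrium for every admissible class.*

*Proof.* Let $a_i$ maximize $U_i(w(t),t)$, with value $W_i$. Let $V_i(\lambda):=\max_tU_i(\lambda+\sigma t,t)$. This function is continuous and increasing, and $V_i(r(a_i))\ge W_i$. Hence $V_i(\lambda)\ge W_i$ exactly when $\lambda\ge\theta_i$, for some $\theta_i\in[-\infty,r(a_i)]$. Define
$$\psi_i(\lambda):=\begin{cases}\lambda&\text{if }\lambda\ge\theta_i,\\ r(a_i)&\text{if }\lambda<\theta_i,\end{cases}\qquad \Phi:=\sum_i\psi_i.$$
The function $\Phi$ is lower semicontinuous and right-continuous, and $\Phi(\lambda)\ge n\lambda$. If $\{\Phi\le ne\}$ is nonempty, it therefore has a largest element $\lambda^*$, and $\Phi(\lambda^*)=ne$. In that case put $S^*:=\{i:\theta_i\le\lambda^*\}$. Otherwise put $\lambda^*:=-\infty$ and $S^*:=\emptyset$.

For $j\notin S^*$, let $x_j^*:=a_j$; then $r(x_j^*)>\lambda^*$. For $i\in S^*$, let $x_i^*$ attain $V_i(\lambda^*)$; then $r(x_i^*)\le\lambda^*$, since otherwise $W_i>V_i(\lambda^*)$. If $S^*\neq\emptyset$, it follows that $|S|\lambda^*+\sum_{j\notin S}r(x_j^*)\le ne$ for every $S$, with equality at $S^*$. Thus $\lambda(x^*)=\lambda^*$. In every case, student $i$'s utility at $x^*$ is at least $W_i$, and at least $V_i(\lambda)$ for all $\lambda\le\lambda^*$.

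Suppose a coalition strictly gains by moving the profile to $z$, and put $\lambda':=\lambda(z)$. Each member gets more than $W_i$, so $r(z_i)<\lambda'$ and $\theta_i\le\lambda'$. His gain also requires $\lambda'>\lambda^*$. Since some $r(z_i)<\lambda'$, equation (4) gives $\sum_j\max(r(z_j),\lambda')=ne$.

For members of the coalition or of $S^*$, we have $\psi_j(\lambda')=\lambda'$. Everyone else has $z_j=a_j$. Hence $\psi_j(\lambda')\le\max(r(z_j),\lambda')$ for all $j$, and $\Phi(\lambda')\le ne$. This contradicts the definition of $\lambda^*$. ∎

## 2. The Curves That Survive a Boycott.

We now show that there are no other examples. Until Theorem 3, $G$ denotes a boycott-proof curve for an arbitrary policy $f$. The first Lemma lets us confine the students to any intervals we choose.

**Lemma 1 (Games on a Box).** *Restrict student $i$ to $[l_i,h_i]\subseteq[0,1]$, possibly a single point. Give him the payoff $G_i-c_i(x_i)$, where $c_i$ is Lipschitz, convex and nondecreasing.*

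*(a) If $x$ is a strong equilibrium, and $z\ge x$ is a profile in the box with $c_i(z_i)=c_i(x_i)$ for all $i$, then $z$ is a strong equilibrium.*

*(b) A strong equilibrium exists.*

*Proof.* (a) Negative spillovers and the Nash property give $G_i(z)\le G_i(z_i,x_{-i})\le G_i(x)$. The total at $z$ is at least the total at $x$, so $G(z)=G(x)$. Any deviation pays a coalition at least as much against $x$ as against $z$. A deviation that blocks $z$ would therefore block $x$.

(b) Extend $c_i$ to $[0,1]$ by constants on both sides. For large $\nu$, the function $c_i(t)+\nu\max(t-h_i,0)$ is convex and nondecreasing. Choose a standard cost $c_i^\nu$ uniformly within $1/\nu$ of it. Let $x^\nu$ be a strong equilibrium for these costs, and pass to a subsequence with $x^\nu\to x$.

Grades are bounded, so $x_i\le h_i$. Also $\liminf c_i^\nu(x_i^\nu)\ge c_i(x_i)$. A deviation that blocked $x$ within $\prod_i[0,h_i]$ would thus block $x^\nu$ for large $\nu$. So $x$ is a strong equilibrium on that box. By (a), so is $z_i:=\max(x_i,l_i)$, which lies in the required box. ∎

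Two consequences follow, after rescaling intervals to $[0,1]$.

- *Restriction.* For any closed subinterval $J$, the restriction of $G$ to $J^n$ is boycott-proof.
- *Removal.* Suppose a student held at the score $s$ receives a constant grade $\gamma$ while the others range over $J^{n-1}$. Then the others face a boycott-proof curve for the policy $t\mapsto[F(s+(n-1)t)-\gamma]/(n-1)$ on $J$.

Most of the argument concerns the function
$$A(s,y):=G_1(s,y,\dots,y).$$
It is nondecreasing in $s$ and nonincreasing in $y$, and $A(t,t)=f(t)$. The next Lemma replaces the first-order argument that equilibria with mutual externalities are inefficient (cf. Dubey, 1986).

**Lemma 2 (One Student against the Class).** *Let $s'<s$, $y'\le y$ and $p\ge0$. Suppose that $s$ maximizes $A(t,y)-pt$ over $t\in[s',s]$, and that*
$$F(s+(n-1)y)-F(s'+(n-1)y')<p(s-s').\tag{5}$$
*Then $A(s',y')\le A(s,y)-p(s-s')$.*

*Proof.* By (5), $p>0$. Suppose the conclusion fails. Lower $p$ slightly, so that (5) and this failure both persist, and $s$ becomes the unique maximizer.

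Give student 1 the interval $[s',s]$ and the cost $pt$. Give the others the interval $[y',y]$ and zero cost. By Lemma 1 there is a strong equilibrium in which the others all play $y$. Student 1 must then play $s$.

Now $A(s',y)<A(s,y)-p(s-s')<A(s',y')$. For every small $\eta>0$, continuity gives $y''\in[y',y]$ with
$$A(s',y'')=A(s,y)-p(s-s')+\eta.$$
At $(s',y'',\dots,y'')$, student 1 gains $\eta$. The others share equally a total of at least
$$F(s'+(n-1)y')-A(s,y)+p(s-s')-\eta.$$
By (5), for small $\eta$ this exceeds their former total $F(s+(n-1)y)-A(s,y)$. Everyone strictly gains, a contradiction. ∎

The following proof uses a penalized minimum, as in comparison arguments for viscosity solutions (Crandall and Lions, 1983).

**Proposition 1 (The Guarantee under a Concave Policy).** *If $f$ is concave, then $G_i(x)\ge f(x_i)$ for all $x$ and $i$.*

*Proof.* Since $G_i(x)\ge A(x_i,1)$, it suffices to show that $A(s,y)\ge f(s)$ for $s\le y$. Suppose not. For small $\varepsilon>0$, the function
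$$A(s,y)-f(s)+\varepsilon(y-\log s),\qquad 0<s\le y\le1,$$
then attains a negative minimum at some $(s_0,y_0)$. It is positive on the diagonal, so $s_0<y_0$. With $A_0:=A(s_0,y_0)$, we have throughout this domain
$$A(s,y)\ge A_0+f(s)-f(s_0)+\varepsilon\log(s/s_0)+\varepsilon(y_0-y).\tag{6}$$
Let $q<\infty$ be the right derivative of $f$ at $s_0$. By (6),
$$\rho:=\limsup_{s\downarrow s_0}\frac{A(s,y_0)-A_0}{s-s_0}\ge q+\varepsilon.$$

*Case 1: $\rho<\infty$.* Choose $\kappa>0$ with $(n-1)q\kappa<\varepsilon/2$. Then choose $\eta\in(0,\varepsilon/2)$ with $2\eta<\varepsilon\kappa$, and put $p:=\rho-\eta$. Take $\delta>0$ so small that $(1+\kappa)\delta<y_0-s_0$ and the difference quotient is at most $\rho+\eta$ on $(s_0,s_0+\delta]$.

Let $s=s_0+\tau$ maximize $A(t,y_0)-pt$ over $[s_0,s_0+\delta]$. Since $p<\rho$, we have $\tau>0$. Apply Lemma 2 with $s'=s_0$, $y=y_0$ and $y'=y_0-\kappa\tau$. By concavity, the left side of (5) is at most $q(1+(n-1)\kappa)\tau<p\tau$. Hence
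$$A(s_0,y_0-\kappa\tau)\le A(s,y_0)-p\tau\le A_0+2\eta\tau.$$
But (6) bounds the same number below by $A_0+\varepsilon\kappa\tau$, a contradiction.

*Case 2: $\rho=\infty$.* Let $L$ be a Lipschitz constant for $f$ on $[s_0/2,1]$, and let $C>0$ be one for $f+\varepsilon\log$ there. Put $\kappa:=2C/\varepsilon$ and fix $p>L(2+(n-1)\kappa)$. There are arbitrarily small $\tau>0$ with $A(s_0+\tau,y_0)\ge A_0+2p\tau$. Take such a $\tau$ and put $s':=s_0-\tau$.

The function $A(t,y_0)-A_0-p(t-s')$ is nonpositive on $[s',s_0]$, negative at $s_0$, and nonnegative at $s_0+\tau$. Let $s$ be its first zero after $s_0$. Apply Lemma 2 with $y=y_0$ and $y'=y_0-\kappa\tau$. The left side of (5) is at most $L(2+(n-1)\kappa)\tau<p(s-s')$. Hence $A(s',y')\le A_0$. But (6) gives $A(s',y')\ge A_0-C\tau+2C\tau$, a contradiction. ∎

For non-concave policies we use classes of identical students. Write $\varphi_p(t):=f(t)-pt$.

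**Lemma 3 (Identical Students).** *Give every student the interval $[l,h]$ and the cost $pt$, with $p\ge0$. Suppose each student has an effort that guarantees him a payoff of at least $\mu$, where $\mu<\varphi_p(l)$. Then every strong equilibrium $x$ satisfies $\varphi_p(\bar x)>\mu$.*

*Proof.* The average payoff is $\varphi_p(\bar x)$. Everyone gets at least $\mu$. Someone gets at least $\varphi_p(l)$, since otherwise the whole class would move to $l$. ∎

Call $[l,h]$ a *dip* if $f$ lies strictly below its chord throughout $(l,h)$, and an *arch* if it lies strictly above. Its *slope* is that of the chord. A continuous function is concave exactly when it has no dips, and convex exactly when it has no arches.

**Lemma 4 (The Two Ends of a Dip).** *Let $[l,h]$ be a dip of slope $p$.*

*(a) $A(t,l)\le f(l)+p(t-l)$ for $t\in[l,h]$. Consequently, $G_i(x)=f(h)$ whenever $x\in[l,h]^n$ and $x_i=h$.*

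*(b) If $l>0$, there are $t<l$ arbitrarily close to $l$ with $\varphi_p(t)>\varphi_p(l)$.*

*Proof.* For small $d>0$, let $(l_d,h_d)$ be the component of $\{\varphi_p<\varphi_p(l)-d\}$ that contains the midpoint of $[l,h]$. Then $[l_d,h_d]$ is a dip of slope $p$. As $d\downarrow0$, we have $l_d\downarrow l$ and $h_d\uparrow h$.

(a) Give everyone the interval $[l,h_d]$ and the cost $pt$, and let $x^d$ be a strong equilibrium. By (P1), the effort $h_d$ guarantees the payoff $\varphi_p(l)-d$. Lemma 3 shows that the mean of $x^d$ is less than $l_d$. Thus $x^d\to(l,\dots,l)$.

Passing to the limit in the Nash inequalities gives $A(t,l)-pt\le\varphi_p(l)$ for $l\le t<h$. Continuity extends this to $t=h$. If $x\in[l,h]^n$ and $x_i=h$, then $f(h)\le G_i(x)\le A(h,l)\le f(h)$.

(b) Put $\delta:=l_d-l$ and $y':=l-\delta/(n-1)$. We apply Lemma 2 with $s'=y=l_d$ and $s=h_d$. Its first hypothesis follows from part (a) for the dip $[l_d,h_d]$. As $d\downarrow0$, the two sides of (5) tend to those of
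$$n\big[f(l+(h-l)/n)-f(l)\big]<p(h-l),$$
which holds because $[l,h]$ is a dip. So, for small $d$,
$$A(l_d,y')\le f(h_d)-p(h_d-l_d)=f(l_d).$$
By (P1), $A(l,y')\ge f(l)$. Using (P2),
$$f(l_d)-f(l)\ge A(l_d,y')-A(l,y')\ge F(nl)-F(nl-\delta).$$
Subtracting $p\delta$ gives $-d\ge n[\varphi_p(l)-\varphi_p(l-\delta/n)]$. Take $t=l-\delta/n$. ∎

We now determine the shape of $f$ in three steps. Let $k\in[0,1]$ be the smallest number such that $f$ is concave on $[k,1]$.

**Proposition 2 (Convex, Then Concave).** *The policy $f$ is convex on $[0,k]$.*

*Proof.* Suppose not. By continuity, $f$ is not convex on $[0,k']$ for some $k'<k$, and it is not concave on $[k',1]$. So there are an arch $[a_1,a_2]$ and a dip $[b_1,b_2]$ with $a_2\le b_1$.

Let $\sigma\ge0$ be the infimum of the slopes of all chords of $f$ within $[a_1,b_2]$. Then $\varphi_\sigma$ is nondecreasing on that interval. The arch and the dip both have slopes greater than $\sigma$, since each contains a chord of smaller slope than its own.

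Take $p>\sigma$ close to $\sigma$. Then $a_1$ is the unique minimizer of $\varphi_p$ on $[a_1,b_2]$. Indeed, $\varphi_p>\varphi_p(a_1)$ on $(a_1,a_2]$ because the arch has slope greater than $p$. The same holds on $[a_2,b_2]$ because $\varphi_\sigma\ge\varphi_\sigma(a_2)>\varphi_\sigma(a_1)$ there, and $\varphi_p$ is uniformly close to $\varphi_\sigma$. Likewise, $b_2$ is the unique maximizer.

Since $p>\sigma$, there are $s<t$ in $[a_1,b_2]$ with $\varphi_p(s)>\varphi_p(t)$. Let $l$ be the last maximizer of $\varphi_p$ on $[a_1,t]$, so that $a_1<l<t$. Let $h\le b_2$ be the first point after $t$ at which $\varphi_p$ returns to $\varphi_p(l)$. Then $[l,h]$ is a dip of slope $p$, while $\varphi_p\le\varphi_p(l)$ on $[a_1,l]$. This contradicts Lemma 4(b). ∎

**Proposition 3 (At Most One Bend).** *If $f$ is convex on $[0,h]$, then it is affine near every point of $(0,h)$, with at most one exception.*

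*Proof.* Suppose $k_1<k_2$ are two exceptions. Put $\beta:=(n-1)/n$, and choose $y\in(k_1,k_2)$ with $\beta y<k_1$. Every interval $[0,t]$ with $k_1<t\le h$ is a dip. For $y'\in(k_1,y]$, Lemma 4(a) and balance therefore give
$$A(t,y')=\begin{cases}F(t+(n-1)y')-(n-1)f(y')&\text{if }0\le t\le y',\\ f(t)&\text{if }y'\le t\le h.\end{cases}\tag{7}$$
The function $A(\cdot,y)$ is convex, since both pieces are convex and its one-sided derivatives at $y$ are those of $f$. Let $p$ be the slope of its chord over $[0,h]$. Then $h$ maximizes $A(t,y)-pt$ on $[0,h]$. Since $f$ is not affine on $[y,h]$,
$$ph=f(h)+(n-1)f(y)-F((n-1)y)>F(h+(n-1)y)-F((n-1)y).$$
Thus (5) holds with $s'=0$, $s=h$, and $y'$ slightly below $y$. Lemma 2 gives $A(0,y')\le A(0,y)$. By (7), this says that
$$\frac{f(y)-f(y')}{y-y'}\le\frac{f(\beta y)-f(\beta y')}{\beta y-\beta y'}.$$
Convexity then makes $f$ affine on $[\beta y',y]$. The interior of this interval contains $k_1$, a contradiction. ∎

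**Proposition 4 (The Only Non-Concave Policies).** *If $f$ is not concave, then it is a hinge.*

*Proof.* Here $k>0$. By Proposition 3, it suffices to show that $f$ is convex on $[0,1]$. If $k=1$, this is Proposition 2, so let $k<1$.

By Propositions 2 and 3, $f$ is affine on some $[l,k]$ with $l<k$. Call its slope there $\sigma$. Since $f$ is not concave on $[l,1]$, its right derivative at $k$ exceeds $\sigma$. Hence
$$p:=\max_{t\in[k,1]}\frac{f(t)-f(l)}{t-l}>\sigma,$$
and the maximum is attained at some $h>k$.

Give everyone the interval $[l,1]$ and the cost $p't$, where $p'>p$. By Proposition 1 applied to the restriction to $[k,1]$, an effort $t\ge k$ guarantees a grade of at least $A(t,1)\ge f(t)$. Thus Lemma 3 applies with
$$\mu:=\max_{[k,1]}\varphi_{p'}<\varphi_{p'}(l).$$
A strong equilibrium therefore has $\bar x<k$ and $(p'-\sigma)(\bar x-l)<\varphi_{p'}(l)-\mu$. The right side tends to zero as $p'\downarrow p$, so these equilibria tend to $(l,\dots,l)$. In the limit, the Nash inequalities give $A(t,l)\le f(l)+p(t-l)$ on $[l,1]$. Combining this with (P2), we get, for $t\ge k$,
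$$f(k)+n\Big[f\Big(k+\frac{t-k}{n}\Big)-f(k)\Big]\le A(t,k)\le A(t,l)\le f(l)+p(t-l).\tag{8}$$

At $t=h$ the right side equals $f(h)$. Concavity then forces $f$ to be affine on $[k,h]$. Its slope $P$ there exceeds $p$, since $p$ is a weighted average of $\sigma$ and $P$.

If $h<1$, take $t$ slightly above $h$. The two ends of (8) become $f(h)+P(t-h)$ and $f(h)+p(t-h)$, which is impossible. So $h=1$. Thus $f$ is convex on $[0,k]$ and continues affinely with the larger slope $P$. It is convex on $[0,1]$. ∎

**Theorem 3 (Classification of Boycott-Proof Curves).** *Let $n\ge2$, let $f$ be continuous and nondecreasing, and let $G$ be a curve for $f$ in the sense of Definition 1. The following are equivalent.*

1. *$G$ has a strong equilibrium for every standard class.*
2. *$G$ has a strong equilibrium for every admissible class.*
3. *Either $f$ is concave and $G$ is the serial curve (2), or $f$ is a hinge and $G$ is the floor curve (3).*

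*Proof.* Theorems 1 and 2 show that 3 implies 2, and 2 plainly implies 1. Assume 1. By Proposition 4, $f$ is concave or a hinge. It remains to show that a concave or convex policy has at most one boycott-proof curve. We use induction on the number of students; for one student, balance determines the grade.

Let $f$ be concave. By Proposition 1 and (P1), a student with the lowest score $s$ receives exactly $f(s)$. If $s=1$, all grades are determined. Otherwise remove him. The others face a boycott-proof curve on $[s,1]$ for a concave policy determined by $f$ and $s$. By induction, their grades are determined.

Let $f$ be convex, and let $s$ be the highest score. We may assume $s>0$. If $[0,s]$ is a dip, a student with this score receives $f(s)$, by Lemma 4(a). Otherwise $f$ is affine on $[0,s]$, and Proposition 1 on that interval, together with balance, gives the same grade. Remove him. The others face a boycott-proof curve on $[0,s]$ for a convex policy determined by $f$ and $s$, and induction applies again. ∎

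**Remark (Whole-Class Boycotts Suffice).** Lemmas 1–4 and Propositions 1–4 remain valid, with the same proofs, if only single students and the whole class may deviate. Other coalitions were needed only to remove a student in the last proof. So suppose $f$ is neither concave nor a hinge. Then, for every curve, there is a standard class in which every pure Nash equilibrium, if there is one, is strictly Pareto dominated. By compactness, this persists under small uniform changes in the costs.

**Corollary 1 (Mandated Averages).** *Let $0<m<M<1$. Among the curves of Definition 1:*

- *For a fixed average, $f\equiv m$, the only boycott-proof curve gives everyone $m$.*
- *For a minimum average, $f(t)=\max(m,t)$, the only one raises the lowest grades to a common level.*
- *For a maximum average, $f(t)=\min(t,M)$, the only one cuts the highest grades to a common level.*
- *For both, $f(t)=\min(\max(m,t),M)$, there is none.*

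*Proof.* The first three statements evaluate (2) and (3). The last policy is neither concave nor convex. ∎

Finally, we return to the Cobb–Douglas students of (1), ordered so that $\alpha_1\le\dots\le\alpha_n$. Define
$$v(\alpha):=\alpha(1-\alpha)^{(1-\alpha)/\alpha},\qquad \lambda_j:=\frac{nm-\sum_{i>j}\alpha_i}{j}.$$
The number $v(\alpha)$ is the cutoff that Garivaltis finds for a course with a single student. Under the floor, it governs classes of every size.

**Corollary 2 (Cobb–Douglas Students under the Floor).** *Let $f(t)=\max(m,t)$ and use the floor curve. Let $K$ be the largest $j$ with $\lambda_j\ge v(\alpha_j)$, or $0$ if there is none. There is a strong equilibrium with*
$$\boxed{(x_i^*,G_i^*)=\begin{cases}(0,\lambda_K)&\text{if }i\le K,\\(\alpha_i,\alpha_i)&\text{if }i>K.\end{cases}}$$
*It is the only one, except possibly when $K\ge1$ and $\lambda_K=v(\alpha_K)$.*

*Proof.* In the construction of Theorem 2, $a_i=\alpha_i$ and $\theta_i=v(\alpha_i)\in(0,\alpha_i)$. Members of $S^*$ choose zero effort, so $r(x_i^*)\le\lambda^*$ holds and the proof applies unchanged. The function $v$ is increasing, since $(\log v)'=-\alpha^{-2}\log(1-\alpha)$.

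When exactly $j\ge1$ of the $\theta_i$ are at most $\lambda$, the condition $\Phi(\lambda)\le nm$ reads $\lambda\le\lambda_j$. If $1\le K<n$, then $\lambda_{K+1}$ is a weighted average of $\lambda_K$ and $\alpha_{K+1}$, so the maximality of $K$ gives $\lambda_K<v(\alpha_{K+1})$. Hence $S^*=\{1,\dots,K\}$, and $\lambda^*=\lambda_K$ when $K\ge1$.

Now let $x$ be any Nash equilibrium. Each student gets at least $W_i>0$. A student with $x_i\le\lambda(x)$ must choose $x_i=0$, because $\lambda$ is nonincreasing; for him, $\lambda(x)\ge v(\alpha_i)$. Every other student has $G_i=x_i=\alpha_i>\lambda(x)$.

Let $S$ be the set of students with zero effort. If $S\neq\emptyset$, then (4) gives $\Phi(\lambda(x))\le nm$. Hence $\lambda(x)\le\lambda^*$ and $S\subseteq S^*$. If $\lambda(x)=\lambda^*$, the equality $\Phi(\lambda^*)=nm$ forces $S=S^*$. So, whenever $S\ne S^*$ and $\lambda_K>v(\alpha_K)$, all members of $S^*$ strictly gain by moving to $x^*$. ∎

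**Example 2 (The Price of a Guaranteed Average).** Let $m=0.8$. Since $v(0.94)\approx0.785$, a class of any size with no ability above $94\%$ has a unique strong equilibrium, in which nobody works. By Theorem 3, the professor cannot avoid this by choosing another boycott-proof curve for the same policy.

## 3. Concluding Remarks.

This paper determined which promises about the class average can be kept by a continuous, anonymous rule with negative spillovers that always has a strong equilibrium. The promise must be concave or a hinge, and it then dictates the rule. In the language of cooperative production, and under the same axioms, the existence of strong equilibria alone characterizes serial sharing under decreasing returns. Exactly one other family of technologies admits a stable rule, and the technology $\max(nm,X)$ of the curved course belongs to it.

For that course, the result identifies the least that must be given up to obtain stability. Equal free points blunt every student's incentives. The floor leaves the effort and the grade of each working student exactly as they would be without a curve, and it gives all the free points to students who do not work. No compromise between the two is boycott-proof.

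The assumptions limit these conclusions. Anonymity is essential: if $f$ has Lipschitz constant $L$, the professor can give each student $j\ge2$ the grade $Lx_j$ and give student 1 the remainder. Everyone else then optimizes independently and student 1 best-responds, which is a strong equilibrium (cf. the budget breaker of Holmström, 1982). Continuity excludes quotas based on rank. Mixed strategies and side payments have not been considered. Lastly, the necessity proof draws on all convex effort costs, so we do not claim that the floor is unique when stability is required for Cobb–Douglas classes alone.
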